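# HashSim: Exact Simulation of Noisy Binary-Output Channels with Limited Shared Randomness in Expected Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized PolarSim simulates $N$ independent binary-output channels exactly, with a message that exceeds the mutual information by $o(N)$ bits. It assumes unlimited shared randomness. We show how to work within a budget. For arbitrary independent binary-output channels, $\sum_i H(Z_i\mid V_i)$ shared bits suffice for redundancy $O(N^{1/2+\epsilon})$ in expected time $O(N\log N)$.

Our main result covers every budget, for i.i.d. uses of a nontrivial binary-output channel with finitely many inputs and positive transition probabilities. We reach the optimal message length for that budget within $O(N^{1/2+\epsilon})$ bits, in expected polynomial time. Below a positive critical budget rate, and in particular with no shared randomness at all, the redundancy is $O(\log N)$. This scheme is exact and uses fixed tables of polynomial size, which a random choice supplies with high probability.

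## 1 Introduction

Channel simulation lets a decoder draw a sample from a distribution that only the encoder knows. Ozyilkan et al. (2026) use it in place of quantization in a neural compressor. Their Theorem 3.1, which extends PolarSim (Sriramu et al., 2024), simulates independent binary-output channels $V_i\to Z_i$ exactly, in time $O(N\log N)$, with $\sum_i I(V_i;Z_i)+o(N)$ expected bits. It leaves three questions:

i) How much shared randomness does a fast simulator need at this rate?

ii) If less is available, can an efficient exact simulator still reach the best possible rate?

iii) How small can the redundancy be, that is, the excess over that rate?

We answer these as follows. Theorem 3.2 keeps the generality and, in expectation, the complexity of generalized PolarSim. It uses $\sum_i H(Z_i\mid V_i)$ shared bits, needs no probability table, and has redundancy $O(N^{1/2+\epsilon})$.

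Theorem 4.2, our main result, concerns i.i.d. uses of a nontrivial binary-output channel with finitely many inputs and positive transition probabilities. At every budget, it attains the optimal rate with redundancy $O(N^{1/2+\epsilon})$ in expected polynomial time. At all budgets below a positive threshold, the redundancy is $O(\log N)$. We call the scheme behind it HashSim.

The optimal rate itself is known. Cuff (2013) and Bennett et al. (2014) found it for approximate simulation. Exact simulation can cost more. Following Kumar et al. (2014), Yu and Tan (2020a,b) gave an achievable region, and Yu (2026) recently obtained a single-letter characterization. These are first-order results, and the Yu–Tan codebooks have exponential size. Running them on pieces of logarithmic length takes polynomial time, but incurs an overhead on each of the $\Omega(N/\log N)$ pieces.

Among efficient schemes, the polar codes of Chou et al. (2018) respect a budget but are approximate. The exact schemes of Zhao and Li (2025) and Rowan et al. (2026) treat shared randomness as free. Even when it is free, the general constructions with logarithmic redundancy (Li and El Gamal, 2018; Sriramu and Wagner, 2024) take exponential time. We know of no earlier polynomial-time exact simulator with a power-saving redundancy along the whole trade-off, or with logarithmic redundancy for the binary symmetric channel at any budget.

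## 2 Background

### 2.1 Channel simulation with a budget

Logarithms are binary, $h$ is the binary entropy, and $x^+=\max(x,0)$. Let $(V_i,Z_i)$, $i\le N$, be independent pairs. A scheme with *budget* $K$ gives both parties a tape of $K$ fair bits, independent of $V^N$. The encoder sees $V^N$ and sends a message $B$, which is prefix-free for each value of the tape. Both parties have private randomness. The scheme is *exact* if $V^N$ and the decoder's output have the joint law of $(V^N,Z^N)$.

As is usual for polar codes, we charge unit cost for real arithmetic, comparisons, logarithms and private uniform samples. Fixed tables belong to the code and do not count toward the budget.

### 2.2 The optimal rate

Suppose the pairs are i.i.d. on finite alphabets, with law $\pi(v,z)=P(v)W(z\mid v)>0$. An *auxiliary* is a finite-valued $U$ such that $V-U-Z$ is a Markov chain. Write $\mu_u$ and $\nu_u$ for the laws of $V$ and $Z$ given $U=u$. Following Yu and Tan, put

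$$
\Gamma(U)=\sum_u P(u)\max_{\kappa}\ \mathbb E_\kappa\log\frac{\mu_u(V)\nu_u(Z)}{\pi(V,Z)},
\tag{1}
$$

where $\kappa$ ranges over couplings of $\mu_u$ and $\nu_u$. Define

$$
R^*(R_0)=\min_U\max\{I(V;U),\ \Gamma(U)-R_0\}.
$$

Both $I(V;U)$ and $\Gamma(U)$ are averages of continuous functions of $(\mu_U,\nu_U)$. By Carathéodory's theorem, the attainable pairs form a compact convex set, and countable alphabets add nothing to it.

**Lemma 2.1.** *Every exact scheme with budget at most $NR_0$ has $\mathbb E\,\ell(B)\ge NR^*(R_0)$, where $\ell$ denotes length.*

We claim no novelty for this converse (see Yu, 2026). Appendix E proves it in the form we use.

The product coupling in (1) gives $I(U;V,Z)$. We call $g=\Gamma(U)-I(U;V,Z)\ge0$ the *gap* of $U$. It is the surcharge for exactness, and it will also be the slack that makes our algorithm efficient.

## 3 Simulation of independent binary-output channels

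### 3.1 Adaptive polarization

We first simulate a product target $Q$ against a product prior $P$ on $\{0,1\}^N$. The decoder knows only $P$. We use large random kernels, which are known to give the exponent $1/2+\epsilon$ in stationary coding problems (Fazeli et al., 2017; Guruswami et al., 2019; Wang and Duursma, 2019). Our potential-function analysis follows that line of work.

To handle nonidentical channels, Mahdavifar (2016) sorts them. Here the encoder picks a few cyclic shifts and announces them. It also announces where the recursion stops, which removes the need for a table.

### 3.2 Algorithm for channel simulation

Fix a large constant $L$, and pad with constant bits so that $N$ is a power of $L$. For now the tape is unlimited.

**Algorithm 1: $\mathrm{Sim}(q^n,p^n)$.** The inputs are the target and prior probabilities of $n$ bits. The encoder computes $x=\frac1n\sum_i h(q_i)$ and announces which case applies.

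1. *Low leaf: $x\le\frac12$ and $x\le n^{-2}$.* The encoder draws the bits privately. It passes them to a single global arithmetic coder, which uses the probabilities $p_i$.
2. *High leaf: $x>\frac12$ and $1-x\le n^{-2}$.* Both parties read $n$ tape bits. The encoder couples each one maximally, and independently, to a $\mathrm{Bern}(q_i)$ bit. It announces the positions that differ.
3. *Otherwise.* Arrange the bits in $L$ rows. The encoder privately draws and announces a uniform cyclic shift for each row and a uniform invertible matrix $\mathsf A\in\mathbb F_2^{L\times L}$. Consider the image under $\mathsf A$ of each column. For $j=1,\dots,L$, call Sim on the $j$th entries of these images, with their target and prior probabilities conditioned on the preceding entries. Then undo $\mathsf A$ and the shifts.

**Proposition 3.1.** *For each $\epsilon>0$ there are $L$ and $C$ such that the following holds for all product laws $Q\ll P$. Both parties obtain the same $Z\sim Q$, in time $O(N\log N+\ell(B))$, and*

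$$\mathbb E\,\ell(B)\le D_{\rm KL}(Q\Vert P)+CN^{1/2+\epsilon}.$$

*They read at most $-\log Q(Z)+\Delta$ tape bits, where $\Delta\ge0$ and $\mathbb E\Delta\le CN^{1/2+\epsilon}$.*

When a finite tape runs out, the encoder draws the missing bits and sends them. This gives the following strengthening of Theorem 3.1 of Ozyilkan et al.

**Theorem 3.2.** *Let the pairs $(V_i,Z_i)$ be independent, with $Z_i$ binary. For every $\epsilon>0$ and every budget $K$, there is an exact scheme with expected time $O(N\log N)$ and*

$$
\mathbb E\,\ell(B)\le\sum_i I(V_i;Z_i)+\Big(\sum_i H(Z_i\mid V_i)-K\Big)^++O(N^{1/2+\epsilon}).
$$

*The constants depend only on $\epsilon$.*

The proofs are in Appendices A and B.

## 4 Simulation with scarce shared randomness

For small $K$, Theorem 3.2 wastes rate because its decoder never uses private randomness. We now return to the setting of Section 2.2 and fix an auxiliary $U$ with gap $g>0$. The letters $P$ and $W$ also denote product laws.

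### 4.1 Thinning the auxiliary

The encoder could draw $u\sim P(\cdot\mid v)$ and send it in about $NH(U)$ bits, leaving the decoder to draw $z\sim P(\cdot\mid u)$. Put $\rho=H(U)-\Gamma(U)$. We save $N\rho$ bits by confining $u$ to a code of density about $2^{-N\rho}$.

By (1), $\rho=\sum_uP(u)\min_\kappa\mathbb E_\kappa[-\log P(u\mid V,Z)]\ge 0$. Linear programming duality gives functions $\alpha$ and $\beta$, on the supports of $P_{UV}$ and $P_{UZ}$, with

$$
\alpha(u,v)+\beta(u,z)\le-\log P(u\mid v,z),\qquad \mathbb E[\alpha(U,V)+\beta(U,Z)]=\rho.
\tag{2}
$$

For strings, the *score* $\sigma(u,v,z)$ is the sum of $\alpha+\beta$ over all positions. Thus $P(u\mid v,z)\le2^{-\sigma}$. We also have

$$
H(U\mid V,Z)=\rho+g,\qquad H(U\mid V)-\rho=\Gamma(U)-I(V;U).
\tag{3}
$$

As in Kumar et al. and Yu and Tan, a main branch produces a subprobability $\widetilde W(\cdot\mid v)\le W(\cdot\mid v)$, and a rare repair branch samples the difference. Two requirements then conflict. Domination for *every* $z$ calls for a global, random-looking code. Repair calls for the value of $\widetilde W$, which is a sum over exponentially many codewords.

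We impose almost all constraints locally and only a small fraction globally. Then $\widetilde W$ can be computed in exponential time with a small exponent. Because $g>0$, a polynomial-time estimate is enough except with a probability that decays at a larger exponent.

### 4.2 The code

There are two modes. Mode I allows any $R_0\ge0$. Mode II requires $R_0<\Gamma(U)-I(V;U)$. Appendix C fixes small constants $\delta,\eta>0$ and a large constant $C_0$. We take $N$ large, since for bounded $N$ the output can be sent verbatim.

**Segments.** Cut the block into $M$ segments of length $n=\lceil C_0\log N\rceil$. Leftover outputs are sampled by the encoder and sent verbatim. This changes all bounds by $O(\log N)$, so we assume $N=nM$. From now on $u_j,v_j,z_j$ denote segments.

A pair $(u_j,v_j)$ or $(u_j,z_j)$ is *typical* if it has positive probability and its joint type is within $\eta$ of the true law in total variation. The *class* of $u_j$ is the set of strings having the same joint type with $v_j$.

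The *label* $\theta(u,v,z)$ consists of the joint types of $(u,v)$ and $(u,z)$ over the whole block. There are polynomially many labels, and each determines a score $\sigma(\theta)$.

**Local hash.** Fix a table $f=(f_0,f_1,f_2):\mathcal U^n\to\mathbb F_2^{r}$, whose parts have lengths

$$
r_0=\lfloor n(\rho-\delta)^+\rfloor,\qquad r_1=\lceil10\delta n\rceil,\qquad
r_2=\begin{cases}0&\text{in Mode I},\\ \lceil nR_0\rceil&\text{in Mode II}.\end{cases}
$$

The part $f_0$ will be set to zero, $f_1$ will link the segments, and $f_2$ will absorb shared bits. Let $\mathcal U_*$ be the set of strings typical with some input segment. Let $P_x$ be the law $P$ on $\mathcal U^n$ conditioned on $\mathcal U_*\cap f^{-1}(x)$.

**Global hash.** Divide the segments into batches $\mathcal B_1,\dots,\mathcal B_J$, each taking half of the remaining segments, rounded up. Their sizes satisfy

$$M_{t+1}\le M_t\le3M_{t+1},\qquad M_1\ge M/2,\qquad M_2\ge M/5,\qquad M_J=1,$$

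and $J=O(\log N)$. For $t<J$ and $j\in\mathcal B_t$, fix a table $\psi_j:\mathcal U^n\to\mathbb F_2^{r_1M_{t+1}}$. Define $y(u)=(y_1(u),\dots,y_{J-1}(u))$ by

$$
y_t(u)=\sum_{j\in\mathcal B_t}\psi_j(u_j)+\big(f_1(u_j)\big)_{j\in\mathcal B_{t+1}}.
\tag{4}
$$

The sum is a tabulation hash (Zobrist, 1970).

**Allowed hash values.** Fix a polynomial $G$ of degree below $2N$ over the field of size $2^{r_1M}$. Let $G_m(k)$ be the first $m$ bits of its value at the zero-padded string $k$. We allow only values of the form $y=(G_m(k),k)$, a subsampling in the manner of Newman (1991). For a large constant $C_1$, put

$$
m^*(\theta)=\lfloor\sigma(\theta)-r_0M-C_1\log N\rfloor^+.
$$

Mode II uses $m=m^*(\theta)$. Mode I uses the constant $m=\lfloor N\rho-r_0M-\sqrt N\log N\rfloor^+$.

### 4.3 Algorithm for channel simulation

**Algorithm 2: HashSim, main branch, on input $v$.**

1. Draw $(\tilde u,\tilde z)\sim P(\cdot,\cdot\mid v)$. Let $\theta$ be its label and $T_j$ the class of $\tilde u_j$. Abort if some $(\tilde u_j,v_j)$ or $(\tilde u_j,\tilde z_j)$ is atypical, or if $m>m^*(\theta)$. Also abort independently with probability $1/N$.
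2. Draw uniform strings $s_1,\dots,s_M\in\mathbb F_2^{r_2}$, $y_0\in\mathbb F_2^{r_1M_1}$ and $k$. Set $(y_1,\dots,y_{J-1})=(G_m(k),k)$.
3. For $t=1,\dots,J$, set $(e_j)_{j\in\mathcal B_t}=y_{t-1}+\sum_{i\in\mathcal B_{t-1}}\psi_i(u_i)$, where $\mathcal B_0=\emptyset$. For $j\in\mathcal B_t$, put $x_j=(0,e_j,s_j)$ and draw $u_j$ uniformly from $T_j\cap f^{-1}(x_j)$.
4. The decoder learns $\theta$ and $u$. It draws $z\sim P(\cdot\mid u)$, conditioned on all $(u_j,z_j)$ being typical and on $(u,z)$ having the joint type in $\theta$.

**Algorithm 3: HashSim, repair branch.** After an abort, the encoder draws $z\sim W(\cdot\mid v)$ and $X\sim\mathrm{Unif}[0,1]$ until $X\,W(z\mid v)>\widetilde W(z\mid v)$. It sends that $z$ verbatim. Here $\widetilde W(z\mid v)$ is the probability that Algorithm 2 outputs $z$ without aborting.

One bit identifies the branch. It remains to say how $u$ reaches the decoder.

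*In Mode II,* the tape supplies the first $\lfloor NR_0\rfloor$ bits of $(s_j)$. The encoder sends the remaining bits of $(s_j)$, together with $\theta$, $y_0$ and $k$. It then arithmetic-codes the $u_j$ in order under $P_{x_j}$.

*In Mode I,* $m$ is constant, so Step 2 can come first, with $(y_0,k)$ read from the tape. Let $p_j$ be the probability, given $v_j$, that $(\tilde u_j,v_j)$ is typical. The encoder aborts with probability $1-\prod_jp_j$. Otherwise, given the earlier batches, the segments in a batch are to be independent with laws

$$
Q_j(u_j)=\frac{P(T\mid v_j)}{p_j\,|T\cap f^{-1}(x_j)|}
\tag{5}
$$

on typical strings in $f^{-1}(x_j)$, where $T$ is the class of $u_j$. The encoder simulates these laws against the priors $P_{x_j}$ using Proposition 3.1, one binary digit of the segments at a time. It then draws $\tilde z\sim P(\cdot\mid u)$ and completes the tests of Step 1 before transmitting. This gives the same law as Algorithm 2, since $\tilde u$ and $\tilde z$ matter only through the joint types of their segments.

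**Theorem 4.1.** *Let $\pi>0$ be a law on finite alphabets, and let $U$ be an auxiliary with positive gap. Fix $R_0\ge0$ and $\epsilon>0$. For large $N$, uniformly random tables $f,(\psi_j),G$ have the following properties with probability at least $1-1/N$.*

1. *With these tables fixed, HashSim is exact, has budget $\lfloor NR_0\rfloor$, and runs in expected polynomial time on every input.*
2. *In Mode I, $\mathbb E\,\ell(B)\le N\max\{I(V;U),\Gamma(U)-R_0\}+O(N^{1/2+\epsilon})$.*
3. *In Mode II, $\mathbb E\,\ell(B)\le N(\Gamma(U)-R_0)+O(\log N)$.*

*The tables have polynomial size. The constants and polynomial degrees may depend on $P_{VUZ}$, $R_0$ and $\epsilon$.*

For binary outputs, optimal auxiliaries have positive gap whenever it is needed. This yields our main result.

**Theorem 4.2.** *Let the pairs be i.i.d. with law $\pi>0$, where $V$ is finite-valued, $Z$ is binary and $I(V;Z)>0$. There is $R_c>0$ with the following property. For every $R_0\ge0$ and $\epsilon>0$, there are exact schemes with budget $\lfloor NR_0\rfloor$, polynomial-size tables and expected polynomial running time such that*

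$$
0\le\mathbb E\,\ell(B)-NR^*(R_0)\le
\begin{cases}O(\log N),&R_0<R_c,\\ O(N^{1/2+\epsilon}),&R_0\ge R_c.\end{cases}
$$

*One may take $R_c=\Gamma(U)-I(V;U)$ for any $U$ minimizing $\Gamma$. Moreover, $R^*(R_0)=I(V;Z)$ exactly when $R_0\ge H(Z\mid V)$.*

The proofs are in Appendices C and D.

For example, take the binary symmetric channel with crossover probability $0.1$ and uniform input. The minimizer of Yu and Tan (2020b) gives $R^*(0)\approx0.890$ and $R_c\approx0.189$. The rate falls to $I(V;Z)\approx0.531$ at $R_0\approx0.469$. The logarithmic bound therefore covers about two fifths of the range in which shared randomness helps.

## 5 Discussion

When shared randomness is scarce, the encoder has exponentially many usable codewords and can find one segment by segment. This is why Mode II needs no polarization. The difficulty lies instead in exactness, and the gap supplies the room to resolve it.

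Time can be traded for redundancy by applying Theorem 4.2 to shorter pieces. Pieces of length $N^a$ give expected time $N^{1+O(a)}$ and redundancy $O(N^{1-a/3})$. Pieces of length $(\log N)^a$, for small $a$, give expected time $O(N\log N)$ and redundancy $o(N)$ at every budget.

The results have limits. Unlike Theorem 3.2, Theorem 4.2 assumes a fixed channel with finitely many inputs and no zero transitions. Its polynomial degrees are large, and we do not know how to certify a particular choice of tables efficiently. We also do not obtain logarithmic redundancy at the mutual information rate.

## A Polarization by a random kernel

Fix $\tau\in(0,1/6)$ and let $\varphi(x)=\min(x,1-x)^\tau$, a concave function.

**Lemma A.1.** *The following holds for all sufficiently large $L$. Let $(T_i,Z_i)$, $i\le L$, be independent pairs with $Z_i$ binary, and put $x=\frac1L\sum_iH(Z_i\mid T_i)$. Let $Y=\mathsf AZ$ for an independent uniform invertible $\mathsf A$, and put $x_j=H(Y_j\mid Y^{j-1},T,\mathsf A)$. Then*

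$$\sum_j\varphi(x_j)\le L^{1/2+3\tau}\varphi(x).$$

*Proof.* Put $s=\min(x,1-x)$ and $w=L^{1/2+\tau}$. Since $\sum_jx_j=Lx$, every $j$ has $\min(x_j,1-x_j)\le Ls$. The indices in $[Lx-w,Lx+w+1]$ therefore contribute at most $(2w+2)L^\tau\varphi(x)$.

Define $D_k^+=H(Z\mid Y^k,T,\mathsf A)$ and $D_k^-=k-H(Y^k\mid T,\mathsf A)$. Then $x_j\le D_{j-1}^+$ and $1-x_j\le D_j^-$. It suffices to show that

$$
D_k^+\le L^{-1/\tau}s\quad(k>Lx+w),\qquad D_k^-\le L^{-1/\tau}s\quad(k<Lx-w),
\tag{6}
$$

since the other indices then contribute at most $\varphi(x)$ in total. We use the fact that the first $k$ rows of $\mathsf A$ annihilate a given nonzero vector with probability at most $2^{-k}$. Let $s_0=L^{-8-2/\tau}$.

*Case $s\ge s_0$.* Let $\imath=-\log P(Z\mid T)$. Jensen's inequality over $\mathsf A$ gives $H(Y^k\mid T,\mathsf A)\ge-\mathbb E\log(2^{-\imath}+2^{-k})$. Hence

$$D_k^\pm\le\mathbb E\log(1+2^{\pm(\imath-k)}).$$

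The variable $\imath$ is a sum of $L$ independent nonnegative terms, each exceeding $t$ with probability at most $2^{1-t}$. So $\mathbb E\,2^{\pm\lambda(\imath-Lx)}=O(1)$ for $\lambda=L^{-1/2}$. Since $\ln(1+a)\le a^\lambda/\lambda$, both quantities in (6) are $O(\sqrt L\,2^{-L^\tau})$. This is below $L^{-1/\tau}s_0$ for large $L$.

*Case $x<s_0$.* Only the first claim in (6) is needed. The most likely values of the $Z_i$ given $T_i$ are wrong independently, with probabilities summing to at most $Lx/2$. Two or more are wrong with probability at most $p=(Lx)^2$.

Except with probability $L^22^{-k}$, the first $k$ rows distinguish all error vectors of weight at most one. Fano's inequality and $h(p)\le3p^{3/4}$ give

$$
D_k^+\le L^22^{-w}\cdot Lx+h(p)+Lp\le x\big(L^32^{-w}+4L^3\sqrt{s_0}\big)\le L^{-1/\tau}x.
$$

*Case $1-x<s_0$.* Only the second claim is needed. Put $b_i=\mathbb E[(-1)^{Z_i}\mid T_i]$. Pinsker's inequality gives $\sum_i\mathbb Eb_i^2\le2Ls$. Each nonzero combination of rows of $\mathsf A$ is a uniform nonzero vector. Bounding relative entropy by $\chi^2$ and applying Parseval's identity, we obtain

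$$
D_k^-\le(\log e)\frac{2^k-1}{2^L-1}\Big(\prod_i(1+\mathbb Eb_i^2)-1\Big)\le(\log e)\,2^{-w}\cdot4Ls\le L^{-1/\tau}s.\qquad\square
$$

## B Proofs of Proposition 3.1 and Theorem 3.2

Assume $\epsilon<1/2$, take $\tau=\epsilon/4$, and choose $L$ by Lemma A.1.

**Exactness and time.** Leaves are exact. At an internal node, the columns remain independent after conditioning on their earlier transformed entries. Each child therefore has a product target, and exactness follows by induction. Each level takes $O(N)$ operations apart from writing the message.

**Size of the tree.** At an internal node, the shifts make the entries of a fixed column independent uniform choices from the $L$ rows. Apply Lemma A.1 with $T_i$ the position chosen in row $i$. The average entropy at child $j$ then has expectation $x_j$.

By concavity, the expected sum of $\varphi$ over the nodes at depth $d$ is at most $L^{(1/2+3\tau)d}$. An internal node at that depth has $\varphi(x)>(N/L^d)^{-2\tau}$. The expected number of internal nodes is thus at most

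$$
\sum_{d\le\log_LN}N^{2\tau}L^{(1/2+\tau)d}=O(N^{1/2+3\tau}).
$$

The same order bounds the number of leaves. A high leaf has $\sum_i|q_i-\frac12|\le n\sqrt{1-x}\le1$ expected corrections. All announcements therefore fit in a self-delimiting string $A$ of expected length $O(N^{1/2+3\tau}\log N)$.

**Arithmetic code.** For a leaf $a$, let $Q_a$ and $P_a$ be the target and prior probabilities of its output. The chain rule gives $\prod_aQ_a=Q(Z)$ and $\prod_aP_a=P(Z)$. The arithmetic codeword has length at most

$$2+\sum_{a\text{ low}}\big(\log(Q_a/P_a)-\log Q_a\big).$$

Given the past, $\log(Q_a/P_a)$ has nonnegative mean at every leaf, and $-\log Q_a$ has mean at most $1$ at a low leaf. The expected length is therefore at most $D_{\rm KL}(Q\Vert P)+O(N^{1/2+3\tau})$.

**Tape.** The pair $(Z,A)$ determines the number $K'$ of tape bits read and their values. Each value of the pair thus has probability at most $2^{-K'}$. Hence $K'\le-\log Q(Z)+\Delta$, where $\Delta=-\log\Pr(A\mid Z)\ge0$ and $\mathbb E\Delta\le H(A)\le\mathbb E\,\ell(A)$. This proves Proposition 3.1.

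For Theorem 3.2, take $Q=\prod_iP_{Z_i\mid V_i}$ and $P=\prod_iP_{Z_i}$. The expected divergence is $\sum_iI(V_i;Z_i)$, and missing tape bits cost $\mathbb E(K'-K)^+$. The variable $-\log Q(Z)$ has mean $\sum_iH(Z_i\mid V_i)$ and variance at most $3N$. The bound follows. $\square$

## C Proof of Theorem 4.1

### C.1 Constants and the local hash

Let $D$ bound the single-letter values of $-\log P(u\mid v,z)$ on the support. Choose the constants in the following order.

- Take $0<c\le g/10$ with $\exp(-g^2/(8D^2))\le2^{-2c}$.
- Take $0<\delta\le c/100$ with $\rho+12\delta\le H(U\mid V)$. In Mode II, require also $\rho+R_0+12\delta\le H(U\mid V)$. Both are possible by (3).
- Take $\eta$ so small that, on typical types, five quantities are within $\delta/4$ of their true values. They are the conditional entropy of $U$ given $V$ and the averages of $\alpha$, $\beta$, $-\log P(u)$ and $\sum_zP(z\mid u)(-\log P(u\mid v,z))$.
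- Put $\gamma=2^{-\delta n/8}$. Take $C_0\ge 2$ so large that $\gamma$ and the probability of an atypical segment are both at most $N^{-4}$.

For large $N$ we have

$$
r\le n(H(U\mid V)-\delta),\qquad n(\rho+\delta/2)-r_0\le2\delta n-1.
\tag{7}
$$

In particular $m\le2\delta nM\le r_1M_2$ whenever Step 2 is reached. So $G_m(k)$ lies entirely within $y_1$.

In the rest of this subsection, $u,v,z$ are single segments.

**Lemma C.1.** *Except with probability $2^{-n}$ over $f$, the following hold for all $x,v,z$ and all typical classes $T$:*

$$
(1-\gamma)2^{-r}\le\frac{|T\cap f^{-1}(x)|}{|T|}\le(1+\gamma)2^{-r},\qquad
P(\mathcal U_*\cap f^{-1}(x))\le(1+\gamma)2^{-r},
\tag{8}
$$

$$
\sum_{u\in\mathcal A(v,z)}P(u\mid v,z)\le(1+\gamma)2^{-r_0}.
\tag{9}
$$

*Here $\mathcal A(v,z)$ is the set of $u$ with $f_0(u)=0$ that are typical with both $v$ and $z$.*

*Proof.* The standard bound on type classes and (7) give $|T|\ge2^{r+\delta n/2}$. Similarly $P(u)\le2^{-r-\delta n/2}$ on $\mathcal U_*$. Inequality (9) is trivial if $r_0=0$. Otherwise its terms are at most $2^{-\sigma}\le2^{-r_0-\delta n/2}$.

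After scaling by $2^r$ or $2^{r_0}$, each quantity is a sum of independent variables in $[0,2^{-\delta n/2}]$. Its mean is at most $1$, and equals $1$ for the first quantity. By Chernoff's bound, a deviation of $\gamma$ has probability at most $2\exp(-2^{\delta n/4}/3)$. There are only $2^{O(n)}$ quantities. $\square$

Fix such an $f$. For $u\in\mathcal A(v,z)$ with class $T$, define

$$
w(u;v,z)=\frac{P(T\mid v)}{2^{r_1+r_2}\,|T\cap f^{-1}(f(u))|}\;P(z\mid u).
\tag{10}
$$

Put $w=0$ elsewhere, and let $\bar w(v,z)=\sum_uw(u;v,z)$. Since $P(T\mid v)=|T|P(u\mid v)$, Lemma C.1 gives

$$
w(u;v,z)\le\frac{2^{r_0}}{1-\gamma}W(z\mid v)P(u\mid v,z),\qquad
\bar w(v,z)\le\frac{1+\gamma}{1-\gamma}W(z\mid v).
\tag{11}
$$

The fraction in (10) sums to at most $1$ over all $u$ that are typical with $v$ and have $f_0(u)=0$. Hence $\sum_z\bar w(v,z)\le1$.

### C.2 The law of the main branch

Fix full strings $v,z$, and abbreviate $W=W(z\mid v)$. Define

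$$
F_\theta(y)=\sum_{u:\ \theta(u,v,z)=\theta,\ y(u)=y}\ \prod_jw(u_j;v_j,z_j).
$$

Let $\Theta$ be the set of labels that can pass Step 1. We claim that

$$
\widetilde W(z\mid v)=\Big(1-\frac1N\Big)\sum_{\theta\in\Theta}\sum_k2^mF_\theta(G_m(k),k),
\tag{12}
$$

where $m$ is the value used for $\theta$.

Indeed, by (4), a string $u$ determines the only choice of $(s,y_0,k)$ that can produce it. That choice has probability $2^{m-(r_1+r_2)M}$, and it is consistent exactly when $y(u)=(G_m(k),k)$. Choosing the classes and then the $u_j$ contributes $\prod_jP(T_j\mid v_j)/|T_j\cap f^{-1}(f(u_j))|$.

Finally, $u_j$ and $\tilde u_j$ have the same type. The probability that $\tilde z$ is typical in every segment and has the required joint type therefore equals the normalizing constant of Step 4. These two factors cancel, which gives (12).

### C.3 Domination

We first show that no hash value carries too much weight. The argument with linearly independent tuples is that of Zyablov and Pinsker (1981).

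**Lemma C.2.** *There is $\Lambda=N^{O(1)}$, independent of $C_1$, such that, except with probability $J2^{-n}$ over $(\psi_j)$,*

$$F_\theta(y)\le2\Lambda\,2^{r_0M-\sigma(\theta)}\,W\qquad\text{for all }v,z,\theta,y.$$

*Proof.* Put $\omega_j(u_j)=2^{\sigma(u_j,v_j,z_j)}P(u_j\mid v_j,z_j)$ on $\mathcal A(v_j,z_j)$, and $\omega_j=0$ elsewhere. By (2), $\omega_j\le1$. By (7) and (9), $\sum_{u_j}\omega_j(u_j)\le2^{2\delta n}$.

Fix $t<J$, the strings $v,z$ on batch $t$, and a vector $a$. Give each assignment $(u_j)_{j\in\mathcal B_t}$ the weight $\prod_j\omega_j(u_j)\le1$. Let $X$ be the total weight of the assignments with $\sum_j\psi_j(u_j)=a$. Then

$$\mathbb EX\le2^{2\delta nM_t-r_1M_{t+1}}\le2^{-\delta nM_t}.$$

Represent an assignment by concatenating the indicator vectors of its segments. The hash is a uniformly random linear function of this representation.

Suppose $X\ge2^d$. Fewer than $d$ vectors span at most $2^{d-1}$ vectors, so weight at least $1$ remains outside their span. The linearly independent ordered $d$-tuples that hash to $a$ thus have total product weight at least $1$. Such tuples have independent hashes, so the expectation of this total is at most $(\mathbb EX)^d$. Therefore

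$$\Pr(X\ge2^d)\le2^{-d\delta nM_t}.$$

There are $2^{O(nM_t)}$ choices of $(v,z,a)$. For a large constant $d$, all of them have $X<2^d$, except with probability $2^{-n}$.

Now sum $\prod_j\omega_j(u_j)$ over all $u$ with $y(u)=y$. Batch 1 occurs only in the first equation of (4), so summing it out contributes at most $2^d$. Batch 2 then occurs only in the second equation, and so on. The last batch contributes at most $2^{2\delta n}$. The total is at most $\Lambda=2^{dJ+2\delta n}$. The lemma follows from (11) and $(1-\gamma)^{-M}\le2$. $\square$

Next we use an inequality of Bellare and Rompel (1994). If $t\ge4$ is even and $X$ is a sum of $t$-wise independent variables in $[0,1]$, then for $a>0$,

$$\Pr(|X-\mathbb EX|\ge a)\le8\Big(\frac{t\,\mathbb EX+t^2}{a^2}\Big)^{t/2}.$$

Let $S$ be the number of labels and put $\lambda=2\Lambda N^{-C_1}$. For $1\le m\le m^*(\theta)$, the terms $2^mF_\theta(G_m(k),k)$ lie in $[0,\lambda W]$. They are $2N$-wise independent over the choice of $G$. Their sum over $k$ has mean $\sum_yF_\theta(y)$, and by (11),

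$$\sum_\theta\sum_yF_\theta(y)=\prod_j\bar w(v_j,z_j)\le(1+N^{-2})W.$$

For large $C_1$, the sum over $k$ exceeds its mean by $W/(SN^2)$ with probability at most

$$8\big((4N\lambda+4N^2\lambda^2)S^2N^4\big)^N\le8N^{-N}.$$

For $m=0$ it equals its mean. A union bound over the $2^{O(N)}$ triples $(v,z,\theta)$ shows that, except with probability $2^{-N}$,

$$
\widetilde W(z\mid v)\le(1-1/N)(1+2N^{-2})\,W(z\mid v)\le W(z\mid v)\qquad\text{for all }v,z.
$$

The abort probability given $v$ is the total mass of $W-\widetilde W$. Algorithm 3 samples this difference, normalized. The scheme is therefore exact.

### C.4 Running time

There are polynomially many strings of length $n$, so all operations on one segment take polynomial time. Step 4 is a dynamic program over segments, whose state is the vector of joint counts so far. Thus only Algorithm 3 needs attention. We apply the squeeze principle of rejection sampling (Devroye, 1986).

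The same dynamic program computes

$$\overline W(z\mid v)=(1-1/N)\sum_{\theta\in\Theta}\sum_yF_\theta(y)$$

in polynomial time. The vector $y(u)$ is a sum of contributions from single segments. Adding its partial sum to the state computes $\widetilde W(z\mid v)$ exactly, in time $2^{r_1M}N^{O(1)}$.

**Lemma C.3.** *There is a function $E(v,z)\ge0$, computable in polynomial time, with $\sum_zE(v,z)\le2^{1-r_1M}$ for every $v$. Except with probability $2^{-n}$ over $(\psi_j)$, it satisfies $|\widetilde W-\overline W|\le E$ for all $v$, $z$ and $G$.*

*Proof.* *One segment.* Call $u$ *heavy* for $(v,z)$ if $P(u\mid v,z)>2^{-n(\rho+g/2)}$. If $(u,v)$ is typical and $z\sim P(\cdot\mid u)$, then $-\log P(u\mid v,z)$ has mean at least $n(\rho+3g/4)$, by (3). By Hoeffding's inequality, $u$ is heavy with probability at most $2^{-2cn}$. Define

$$\zeta(v,z)=\sum_{u\text{ heavy}}w(u;v,z)+2^{-2cn}W(z\mid v).$$

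Then $\sum_z\zeta(v,z)\le2^{1-2cn}\le2^{-cn}$.

Partition $\mathcal U^n$ into cells according to the joint types with $v$ and with $z$. There are $n^{O(1)}$ cells. For $j\in\mathcal B_1$ and a nonzero vector $\xi$, call $j$ *good for $\xi$* if

$$
\sum_{\text{cells }\mathcal C}\Big|\sum_{u\in\mathcal C}w(u;v,z)(-1)^{\xi\cdot\psi_j(u)}\Big|\le\zeta(v,z)\qquad\text{for all segments }v,z.
\tag{13}
$$

The signs are independent and uniform. By (11) and $r_0\le n\rho$, the squared weights of the non-heavy strings sum to at most $4\cdot2^{-gn/2}W(z\mid v)^2$. Their signed sum in one cell thus exceeds $2n2^{-gn/4}W(z\mid v)$ in absolute value with probability at most $2e^{-n^2/2}$.

Since $2c<g/4$, a union bound over $v$, $z$ and cells shows that $j$ fails to be good with probability at most $e^{-n^2/4}$. The tables are independent. Hence every nonzero $\xi$ has at least $M_1/2\ge M/4$ good indices, except with probability

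$$2^{r_1M}2^{M_1}e^{-n^2M_1/8}\le2^{-n}.$$

*The whole block.* In $\widetilde W-\overline W$, a string $u$ with label in $\Theta$ has weight $(1-1/N)\prod_jw(u_j;v_j,z_j)$, multiplied by

$$\phi(y(u))=2^m\,\mathbf 1\{y(u)\text{ has the form }(G_m(k),k)\}-1.$$

Fix the segments outside batch 1 and the cells of the segments inside it. This fixes $\theta$, $m$ and $y_2,\dots,y_{J-1}$. It makes $y_1$ a translate of $\sum_{j\in\mathcal B_1}\psi_j(u_j)$.

The $m$ constrained bits lie in $y_1$. As a function of $y_1$, therefore, $\phi$ has mean zero and mean absolute value at most $2$. Its Fourier coefficients are at most $2$ in absolute value and vanish at $\xi=0$.

For each character, the sum over batch 1 factors over its segments. Now sum over the cells and the other segments. A good index contributes at most $\zeta_j=\zeta(v_j,z_j)$, by (13). Every other index contributes at most $\bar w_j=\bar w(v_j,z_j)$. Thus

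$$
|\widetilde W-\overline W|\le E(v,z):=2^{1+r_1M-cnM/4}\prod_{j=1}^M\big(\bar w_j+2^{cn}\zeta_j\big).
$$

Each factor sums to at most $2$ over $z_j$. Since $\delta\le c/100$, we have $2r_1+1\le cn/4$ for large $N$. This gives $\sum_zE\le2^{1-r_1M}$. $\square$

In each trial of Algorithm 3, first compute $\overline W$ and $E$. If $|XW-\overline W|>E$, they decide the comparison. Otherwise compute $\widetilde W$ exactly. The latter happens with probability at most $2\sum_zE\le2^{2-r_1M}$, so a trial takes expected polynomial time.

The acceptance probability of a trial equals the probability of entering Algorithm 3. By Wald's identity, the repair branch adds the expected time of just one trial.

The failure probabilities of the tables sum to less than $1/N$. This proves part 1.

### C.5 Message length

Averaged over the input, the abort probability is $O(1/N)$. In Mode I this uses Hoeffding's inequality for the score, whose mean is $N\rho$. Repair therefore costs $O(1)$ expected bits. For the same reason, discarding aborted runs changes the mean of any $O(N)$ function of the label by $O(1)$.

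By (8),

$$-\log P_{x_j}(u_j)\le-\log P(u_j)-r+\log(1+\gamma).\tag{14}$$

*Mode II.* Put $K=\lfloor NR_0\rfloor$. The label costs $O(\log N)$ bits, $(y_0,k)$ costs $r_1M-m$, and the rest of $(s_j)$ costs $r_2M-K$. With (14), the total is at most

$$
-\log P(u)-r_0M-m-K+O(\log N)\le-\log P(u)-\sigma(\theta)-K+O(\log N).
$$

The quantity $-\log P(u)-\sigma(\theta)$ depends only on the label. Under the law in Step 1, its mean is $N(H(U)-\rho)=N\Gamma(U)$. This proves part 3.

*Mode I.* There are $O(\log^2N)$ calls to Proposition 3.1, which we apply with $\epsilon/2$. Each reads fresh tape bits, and their divergences add by the chain rule. Put $\Pi=\prod_jp_j$. By (5), (8) and (14),

$$
\sum_j\log\frac{Q_j(u_j)}{P_{x_j}(u_j)}\le\log\frac{P(u\mid v)}{P(u)}+\log\frac1\Pi+O(1).
$$

The calls occur with probability $\Pi$, and $\Pi\log(1/\Pi)\le1$. With an unlimited tape, the expected length is thus at most $NI(V;U)+O(N^{1/2+\epsilon})$.

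Let $\Delta$ be the sum of the tape overheads of the calls. By (5) and (8), the number of tape bits read is at most

$$
r_1M-m-\sum_j\log Q_j(u_j)+\Delta\le-\log P(u\mid v)-N\rho+\sqrt N\log N+\Delta+O(1).
$$

The quantity $-\log P(u\mid v)$ depends only on the label. Under the law in Step 1, it has mean $NH(U\mid V)$ and variance $O(N)$. By (3), the bits missing from a tape of length $\lfloor NR_0\rfloor$ cost at most

$$N\big(\Gamma(U)-I(V;U)-R_0\big)^++O(N^{1/2+\epsilon})$$

in expectation. This proves part 2. $\square$

## D Proof of Theorem 4.2

Data processing gives $R^*\ge I(V;Z)$. The auxiliary $U=Z$ has $\Gamma=H(Z)$. So for $R_0\ge H(Z\mid V)$ we have $R^*(R_0)=I(V;Z)$, and Theorem 3.2 gives the upper bound. Smaller budgets need one more lemma.

**Lemma D.1.** *If $R_0<H(Z\mid V)$, then $R^*(R_0)>I(V;Z)$, and every auxiliary attaining $R^*(R_0)$ has positive gap.*

*Proof.* Let $U$ be optimal, with all its symbols of positive probability, and write $R=R^*(R_0)$.

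Suppose $I(V;U)=I(V;Z)$. Then $I(V;U\mid Z)=0$, so $\mu_u=P_{V\mid Z=z}$ whenever $\nu_u(z)>0$. The two laws $P_{V\mid Z=z}$ differ, so $U$ determines $Z$. Hence $\Gamma(U)\ge H(Z)$ and $R\ge H(Z)-R_0>I(V;Z)$. If instead $I(V;U)>I(V;Z)$, the first claim is immediate.

Now suppose the gap is zero. Put $q(v)=W(1\mid v)\in(0,1)$ and $a_u=\nu_u(1)$. The product coupling attains each maximum in (1). If $0<a_u<1$, then $q$ is constant on the support of $\mu_u$. Otherwise, moving mass around a $2\times2$ rectangle in one of the two directions would increase the objective.

For small $t>0$ we perturb $U$ while keeping $\sum_uP(u\mid v)a_u=q(v)$.

*Case 1: some $a_{u_0}\in\{0,1\}$.* By symmetry take $a_{u_0}=0$, and change it to $t$. Mix each $P(\cdot\mid v)$ with the point mass at $u_0$, giving the latter the weight

$$\frac{tP(u_0\mid v)}{q(v)+tP(u_0\mid v)-t}=O(t).$$

*Case 2: all $a_u\in(0,1)$.* Each symbol $u$ is then used only by inputs with a single value of $q$, which we call its level. Since $q$ is not constant, we can choose a level $q_0$ and a symbol $u_0$ of another level. For every input with $q(v)=q_0$, mix $P(\cdot\mid v)$ with the point mass at $u_0$, with weight $t$. For every symbol of level $q_0$, add $t(q_0-a_{u_0})/(1-t)$ to $a_u$.

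In both cases the channel is unchanged, and all of $P(u),\mu_u,\nu_u$ move by $O(t)$. Also, some zero entry of $\nu_{u_0}$ or $\mu_{u_0}$ becomes $\Theta(t)$. Write

$$\Gamma(U)=\sum_uP(u)\max_\kappa\mathbb E_\kappa[-\log\pi]-H(V\mid U)-H(Z\mid U).$$

The maximum is Lipschitz in the marginals because $\pi>0$. Thus $\Gamma$ decreases by $\Omega(t\log(1/t))$, while $I(V;U)$ increases by at most $O(t)$.

Time-share the perturbed auxiliary with $U=Z$, giving the latter the weight $t\sqrt{\log(1/t)}$. Since $I(V;Z)<R$, the mixture has both $I(V;U)<R$ and $\Gamma-R_0<R$ for small $t$. This contradicts optimality. $\square$

For $R_0<H(Z\mid V)$, Mode I with an optimal auxiliary now gives redundancy $O(N^{1/2+\epsilon})$.

Since $\Gamma(U)\ge I(V;U)$, a minimizer $U$ of $\Gamma$ is optimal at $R_0=0$. It has positive gap by Lemma D.1, so $R_c=\Gamma(U)-I(V;U)\ge g>0$. For $R_0<R_c$ we have $R^*(R_0)=\Gamma(U)-R_0$, and Mode II gives redundancy $O(\log N)$. The lower bound is Lemma 2.1. $\square$

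## E Proof of Lemma 2.1

We use the coupling that reads two strings in opposite orders. It appears in arXiv:2612.38972, where it is credited to Demin.

Let $S$ be the tape and $A=(B,S)$. Then $V^N-A-Z^N$ is a Markov chain. Since $\mathbb E\,\ell(B)\ge H(B\mid S)$,

$$\mathbb E\,\ell(B)\ge I(V^N;A),\qquad\mathbb E\,\ell(B)+NR_0\ge H(A).$$

Put $U_i=(A,V^{i-1},Z_{i+1}^N)$. Each $V_i-U_i-Z_i$ is a Markov chain, and $I(V^N;A)=\sum_iI(V_i;U_i)$.

Fix $A=a$, and let $\mu,\nu$ be the conditional laws of $V^N,Z^N$. Let $\kappa_i(\cdot,\cdot\mid v^{i-1},z_{i+1}^N)$ attain the maximum in (1) for the corresponding value of $U_i$. On the product of the supports of $\mu$ and $\nu$, define

$$\kappa(v^N,z^N)=\prod_i\kappa_i(v_i,z_i\mid v^{i-1},z_{i+1}^N).$$

Sum out $v_N,\dots,v_{i+1}$ and then $z_1,\dots,z_{i-1}$. Each variable occurs in only one factor when its turn comes, and what remains is $\mu(v^{i-1})\nu(z_{i+1}^N)\kappa_i$. In particular, $\kappa$ is a probability law.

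Exactness gives $P(a)\mu(v^N)\nu(z^N)\le\prod_i\pi(v_i,z_i)$. Hence

$$
-\log P(a)\ge\sum_i\mathbb E_\kappa\log\frac{\mu(V_i\mid V^{i-1})\,\nu(Z_i\mid Z_{i+1}^N)}{\pi(V_i,Z_i)}.
$$

Averaging over $a$ and using the marginals just computed gives $H(A)\ge\sum_i\Gamma(U_i)$. The set of attainable pairs $(I,\Gamma)$ is convex, so the lemma follows. $\square$
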